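# The Exact Error of the Single Controller Linear Program for Risk-Sensitive Cost Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider finite controlled Markov chains whose possible transitions do not depend on the action. We show that the single controller linear program proposed for risk-sensitive cost minimization computes a convex envelope of the optimal cost, and we find its worst-case error exactly. The proof rests on a sharp reverse Hölder inequality for several functions.

## I. Introduction

The growth rate of the expected exponentiated cost of a controlled Markov chain is commonly studied through a zero-sum ergodic game. In this game an adversary alters the transition law and pays a Kullback–Leibler penalty [9]. When a reward is maximized, the two players have the same aim, and one obtains a concave maximization problem and a linear program [2], [6]. For cost minimization, Arapostathis and Borkar [3] noticed that the adversary alone drives the state. They applied the theory of single controller games [15] to obtain a linear program, which they asserted to be equivalent to the control problem. The formulation is revisited in [4], [7].

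The equivalence fails in general, because the controller in the game can profit from hiding its action by randomization. We therefore ask what the program computes, and how far this can be from the optimal cost.

We assume throughout that the support of the transition law at each state does not depend on the action. This is precisely the case in which the payoff of the game is finite. Let $\Delta$ be the largest distance, in Hilbert's projective metric, between the transition laws of two actions at the same state. Let $m$ be the smaller of the number of actions and the largest number of successors of a state. Our main result is that the optimal cost $\lambda_i^*$ and the value $\Phi_i^*$ given by the program satisfy

$$0\;\le\;\lambda_i^*-\Phi_i^*\;\le\;R_m(\Delta):=\log\frac{\sinh(\Delta/2)}{m\sinh\bigl(\Delta/(2m)\bigr)}\tag{1}$$

for every initial state $i$, with $R_m(0):=0$. The upper bound is attained for every $m\ge2$ and $\Delta>0$. It requires no irreducibility, does not involve the running cost, and is at most $\min\{\Delta^2/24,\Delta/2\}$. We also show that no other single controller game in which the cost enters additively, in the sense of Definition 4.1, has a shorter error interval in the worst case.

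The key step is a reverse Hölder inequality in which only the pairwise ratios of the functions are constrained. For two functions this is classical [13, Chapter V]. For more functions, Specht's ratio [14] gives a bound asymptotic to $\Delta^2/8$ for small $\Delta$ and to $\Delta$ for large $\Delta$. We obtain the best constant for any number of functions and any weights, a result we have not found in the literature. The argument uses score vectors of weighted tournaments, in the spirit of Landau [11].

We also interpret $\Phi^*$ probabilistically. For zero cost, $-\Phi^*$ is the error exponent for ruling out a policy from an observed trajectory. For independent observations this exponent was found by Mishra, Nussbaum and Wilde [12]. For related variational formulas involving two Markov chains, see [1].

Section II describes the model, and Section III identifies the value of the program. Section IV proves (1) and its optimality. Section V determines when the program is exact for an irreducible chain. Section VI compares our results with [3].

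## II. The control problem and the game

Let $\{X_n\}$ be a controlled Markov chain with finite state space $S$, finite action space $\mathcal U$, transition kernel $p(j\,|\,i,u)$ and running cost $c(i,u)$. Define

$$\lambda_i^*:=\inf_{\{Z_n\}}\ \limsup_{N\to\infty}\frac1N\log \mathbb E_i\Bigl[e^{\sum_{n=0}^{N-1}c(X_n,Z_n)}\Bigr],$$

where the infimum is over all admissible controls, possibly randomized and history dependent. A stationary policy is a family $y=(y_i)_{i\in S}$ of probability vectors on $\mathcal U$. The letter $v$ always denotes a pure stationary policy $v\colon S\to\mathcal U$, and $\lambda_i^v$ denotes its cost.

**Standing assumption.** For each $i$, the support $S_i$ of $p(\cdot\,|\,i,u)$ does not depend on $u$.

Put $E:=\{(i,j):j\in S_i\}$, $d:=\max_i|S_i|$ and $m:=\min\{d,|\mathcal U|\}$. Hilbert's projective distance between positive vectors is

$$d_H(f,g):=\max_{j,l}\,\log\frac{f(j)g(l)}{f(l)g(j)}.$$

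Regarding the transition laws at $i$ as vectors on $S_i$, we set

$$\Delta:=\max_{i\in S}\ \max_{u,w\in\mathcal U}\ d_H\bigl(p(\cdot\,|\,i,u),\,p(\cdot\,|\,i,w)\bigr).$$

**Definition 2.1** ([3]). Let $\mathcal Q$ be the set of stochastic matrices that vanish off $E$. In the *single controller game*, the maximizer chooses $q\in\mathcal Q$ and the minimizer chooses a stationary policy $y$. The state moves according to $q$. The running payoff is the average under $y_i$ of

$$\tilde c(i,q,u):=c(i,u)-D\bigl(q_i\,\|\,p(\cdot\,|\,i,u)\bigr),$$

where $q_i$ is the $i$th row of $q$ and $D$ is the Kullback–Leibler divergence. We write $\Phi_i(q,y)$ for the expected long run average payoff from $i$, and $\Phi_i^*:=\inf_y\sup_q\Phi_i(q,y)$.

The associated linear program has variables $(\beta,V,y)$, with $\beta,V\in\mathbb R^S$ and $y$ a stationary policy:

$$\begin{aligned}&\text{Minimize }\sum_i\beta_i\ \text{ subject to, for all } i\in S,\ q\in\mathcal Q:\\ &\beta_i\ge\sum_jq_{ij}\beta_j,\qquad \beta_i+V_i\ge\sum_uy_i(u)\tilde c(i,q,u)+\sum_jq_{ij}V_j.\end{aligned}\tag{LP}$$

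For $(i,j)\in E$ define

$$A_u(i,j):=e^{c(i,u)}p(j\,|\,i,u),\qquad G_y(i,j):=\prod_uA_u(i,j)^{y_i(u)},$$

and let both vanish off $E$. For a pure policy we write $A_v:=G_v$. Then

$$\sum_uy_i(u)\tilde c(i,q,u)=\sum_jq_{ij}\log\frac{G_y(i,j)}{q_{ij}}.\tag{2}$$

By the Gibbs variational principle, the constraints of (LP) are therefore equivalent to

$$\beta_i\ge\beta_j\quad\forall\,(i,j)\in E,\qquad \sum_jG_y(i,j)e^{V_j}\le e^{\beta_i+V_i}\quad\forall\, i\in S.\tag{3}$$

We recall some Perron–Frobenius theory. A *class* is a strongly connected component of $(S,E)$ that contains an edge. Let $\mathcal C_i$ be the set of classes accessible from $i$. Let $\mathcal M_i$ be the compact convex set of probability vectors $\mu$ on the edges accessible from $i$ whose two marginals agree. We write $\mu_{jl}=\pi_jq_{jl}$, with $\pi$ the common marginal.

For a nonnegative matrix $B$ with support $E$, let $B^C$ be its restriction to a class $C$, and put

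$$J(\mu,B):=\sum_{j,l}\mu_{jl}\log\frac{B(j,l)}{q_{jl}}.$$

This is continuous and concave in $\mu$. With $\rho$ denoting the spectral radius,

$$\gamma_i(B):=\lim_{N\to\infty}\frac1N\log(B^N\mathbf 1)_i=\max_{C\in\mathcal C_i}\log\rho(B^C)=\max_{\mu\in\mathcal M_i}J(\mu,B).\tag{4}$$

The last equality is the Donsker–Varadhan formula [8]. To see it, let $\Psi$ be a positive right eigenvector of $B^C$, and set $\widetilde B(j,l):=B(j,l)\Psi_l/(\rho(B^C)\Psi_j)$ on $C$. For $\mu$ carried by $C$,

$$J(\mu,B)=\log\rho(B^C)-\sum_j\pi_jD(q_j\,\|\,\widetilde B_j),$$

and a general $\mu$ splits over the classes. This also shows that the maximizer among measures carried by $C$ has the irreducible kernel $\widetilde B$.

The next lemma collects standard consequences. The argument for part (a) is the policy improvement step of [10].

**Lemma 2.1.** For every $i\in S$ the following hold.

(a) $\lambda_i^*=\min_v\gamma_i(A_v)$.

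(b) The game has a value, and

$$\Phi_i^*=\min_y\gamma_i(G_y)=\max_{\mu\in\mathcal M_i}\min_vJ(\mu,A_v).\tag{5}$$

(c) If $(\beta,V,y)$ is feasible for (LP), then $\beta_i\ge\gamma_i(G_y)\ge\Phi_i^*$. For every $\varepsilon>0$ there is a feasible point with $\beta=\Phi^*+\varepsilon\mathbf 1$.

*Proof.* (a) Clearly $\lambda_i^v=\gamma_i(A_v)$. The classes are disjoint, so a single $v$ minimizes $\rho(A_v^C)$ for all $C$. Fix $C\in\mathcal C_i$, write $r:=\rho(A_v^C)$, and extend a positive right eigenvector $\Psi$ of $A_v^C$ by zero. Then

$$\sum_lA_u(j,l)\Psi_l\ge r\Psi_j\qquad\forall\,j\in S,\ u\in\mathcal U.$$

Otherwise, changing the action at one state of $C$ would strictly decrease the spectral radius of the irreducible matrix $A_v^C$.

Thus $r^{-N}e^{\sum_{n<N}c(X_n,Z_n)}\Psi_{X_N}$ is a submartingale under every admissible control. Its mean is positive for some $N$, because $C$ is accessible from $i$ whatever actions are used. Hence $\lambda_i^*\ge\log r$, and (a) follows from (4).

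(b) Choose $y^*$ minimizing $\log\rho(G_y^C)$ for all $C$, and call the minimum $\Phi_C$. Then $\min_y\gamma_i(G_y)=\max_{C\in\mathcal C_i}\Phi_C$. Since $J(\mu,G_y)$ is affine in $y$, the minimax theorem gives the second equality in (5).

By (2), $\Phi_i(q,y)=J(\mu,G_y)$, where $\mu\in\mathcal M_i$ is the vector of limiting expected edge frequencies under $q$. Therefore $\sup_q\Phi_i(q,y^*)\le\max_{C\in\mathcal C_i}\Phi_C$.

Conversely, fix $C\in\mathcal C_i$. The minimax theorem gives a measure $\mu^C$ carried by $C$ such that

$$J(\mu^C,G_y)\ge\Phi_C\qquad\forall\,y.\tag{6}$$

This measure maximizes $J(\cdot,G_{y^*})$ among measures carried by $C$, so its kernel is irreducible on $C$. Extend that kernel to some $q^C\in\mathcal Q$ which leads from $i$ to $C$ deterministically along a shortest path. Then $\Phi_i(q^C,y)=J(\mu^C,G_y)\ge\Phi_C$ for all $y$. This proves (b).

(c) By (3), $\beta$ is constant on each $C\in\mathcal C_i$, and the constant is at most $\beta_i$. The second inequality in (3) then gives $\log\rho(G_y^C)\le\beta_i$.

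Now take $\beta=\Phi^*+\varepsilon\mathbf 1$, which is nonincreasing along edges. The matrix $K:=\operatorname{diag}(e^{-\beta})G_{y^*}$ has spectral radius less than one. Hence (3) holds with $y=y^*$ and $e^V:=\sum_{n\ge0}K^n\mathbf 1$. ∎

Thus $\Phi^*$ is the componentwise infimum of the feasible $\beta$, and $\Phi^*\le\lambda^*$.

## III. The value of the linear program

For a path $x=(x_0,\dots,x_N)$ in $(S,E)$, let $w_v(x):=\prod_{n<N}A_v(x_n,x_{n+1})$. This is the probability of the path under $v$ multiplied by its exponentiated cost. Passing from the control problem to (LP) interchanges a minimum and a sum.

**Theorem 3.1.** With $x$ ranging over the paths of length $N$ from $i$,

$$\lambda_i^*=\lim_{N\to\infty}\frac1N\log\min_v\sum_xw_v(x),\qquad \Phi_i^*=\lim_{N\to\infty}\frac1N\log\sum_x\min_vw_v(x).$$

*Proof.* The first formula is Lemma 2.1(a).

For the second, draw each $v(j)$ at random with law $y_j$. The mean of $\log w_v(x)$ is $\sum_n\log G_y(x_n,x_{n+1})$. Hence $\sum_x\min_vw_v(x)\le(G_y^N\mathbf 1)_i$, and (5) gives the upper bound.

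For the lower bound, choose $C\in\mathcal C_i$ with $\Phi_C=\Phi_i^*$. Let $Q$ be the law of the chain started at $i$ with the kernel $q^C$ constructed above. By the ergodic theorem and (6), for every $v$,

$$\frac1N\log\frac{w_v(X_0,\dots,X_N)}{Q(X_0,\dots,X_N)}\longrightarrow J(\mu^C,A_v)\ge\Phi_i^*\qquad Q\text{-a.s.}$$

There are finitely many $v$. So for $\varepsilon>0$ and large $N$, the paths satisfying $\min_vw_v(x)\ge e^{N(\Phi_i^*-\varepsilon)}Q(x)$ have $Q$-probability at least $1/2$. Summing over these paths completes the proof. ∎

**Remark 3.1.** Let $c=0$, and let a pure policy be drawn uniformly at random. An observer sees $X_0,\dots,X_N$ and must name a policy that is *not* in use. The least probability of error is $|\mathcal U|^{-|S|}\sum_x\min_vw_v(x)$. Its exponential decay rate is thus $-\Phi_i^*$, a Markov counterpart of the multivariate Chernoff divergence of [12].

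Next, for $b\in\mathbb R^E$, charge an additional cost $b_{jl}$ on the transition $(j,l)$, whatever the action. This replaces $A_u(j,l)$ by $A_u(j,l)e^{b_{jl}}$. After normalizing the rows we have a model of the same kind, whose values we denote by $\lambda_i^*(b)$ and $\Phi_i^*(b)$.

**Theorem 3.2.** The function $b\mapsto\Phi_i^*(b)$ is the greatest convex function lying below $b\mapsto\lambda_i^*(b)$.

*Proof.* By (5),

$$\Phi_i^*(b)=\max_{\mu\in\mathcal M_i}\Bigl[\langle\mu,b\rangle+\min_vJ(\mu,A_v)\Bigr].$$

This function is convex, and it lies below $\lambda_i^*(b)$. It suffices to show that it dominates every affine minorant $\langle\nu,b\rangle+r$ of $\lambda_i^*(b)$.

For such a minorant and every $v$, Lemma 2.1(a) and (4) give

$$r\le\inf_b\max_{\mu\in\mathcal M_i}\bigl[\langle\mu-\nu,b\rangle+J(\mu,A_v)\bigr].$$

By the Fenchel–Moreau theorem, the right side equals $J(\nu,A_v)$ if $\nu\in\mathcal M_i$, and $-\infty$ otherwise. Hence $\nu\in\mathcal M_i$ and $r\le\min_vJ(\nu,A_v)$, as required. ∎

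## IV. The error of the linear program

### A. A reverse Hölder inequality

In this subsection $\Delta>0$ is an arbitrary number, and $y_1,\dots,y_k$ are positive numbers with sum one.

**Lemma 4.1.** Let $(\xi_{uw})$ be an antisymmetric $k\times k$ matrix with entries in $[-\Delta/2,\Delta/2]$. Define the *scores* $\sigma_u:=\sum_wy_w\xi_{uw}$. Then

$$\sum_u\sinh(y_u\Delta/2)\,e^{\sigma_u}\le\sinh(\Delta/2).\tag{7}$$

*Proof.* The possible score vectors form a polytope, being a linear image of a cube. The left side of (7) is convex in $\sigma$, so it is enough to consider a vertex.

A vertex is the unique maximizer of each linear functional in a nonempty open set. We may therefore write one such functional as $\sum_uy_ur_u\sigma_u$ with distinct $r_u$. Relabel so that $r_1<\dots<r_k$. Since

$$\sum_uy_ur_u\sigma_u=\sum_{u>w}y_uy_w(r_u-r_w)\xi_{uw},$$

the vertex is obtained by taking $\xi_{uw}=\Delta/2$ for $u>w$.

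Put $t_0:=0$ and $t_u:=y_1+\dots+y_u$. At this vertex $\sigma_u=\frac\Delta2(t_{u-1}+t_u-1)$, and so

$$2\sinh(y_u\Delta/2)\,e^{\sigma_u}=e^{\Delta(t_u-1/2)}-e^{\Delta(t_{u-1}-1/2)}.$$

The sum over $u$ telescopes to $2\sinh(\Delta/2)$. ∎

**Theorem 4.1.** Let $f_1,\dots,f_k$ be positive vectors on a finite set, with $d_H(f_u,f_w)\le\Delta$ for all $u,w$. Then

$$\prod_u\Bigl(\sum_jf_u(j)\Bigr)^{y_u}\le\ \prod_u\left(\frac{y_u\sinh(\Delta/2)}{\sinh(y_u\Delta/2)}\right)^{y_u}\ \sum_j\prod_uf_u(j)^{y_u}.\tag{8}$$

For every $k$, $y$ and $\Delta$, equality holds for some such vectors on a set of $k$ points.

*Proof.* The range of $j\mapsto\log(f_u(j)/f_w(j))$ has diameter at most $\Delta$. Let $h_{uw}$ be the average of its largest and smallest values, and put

$$\xi_{uw}(j):=\log\frac{f_u(j)}{f_w(j)}-h_{uw}.$$

Both $h$ and $\xi(j)$ are antisymmetric, and $|\xi_{uw}(j)|\le\Delta/2$.

Let $\sigma_u(j)$ be the scores of $\xi(j)$. Set $g(j):=\prod_uf_u(j)^{y_u}$ and $H_u:=\sum_wy_wh_{uw}$. Then

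$$f_u(j)=g(j)\,e^{H_u+\sigma_u(j)},\qquad\sum_uy_uH_u=0.$$

By homogeneity we may assume $\sum_jg(j)=1$. The left side of (8) is then $\prod_uM_u^{y_u}$, where $M_u:=\sum_jg(j)e^{\sigma_u(j)}$.

Put $\omega_u:=\sinh(y_u\Delta/2)/\sinh(\Delta/2)$. Averaging (7) with respect to $g$ gives $\sum_u\omega_uM_u\le1$. The inequality of arithmetic and geometric means now yields

$$\prod_u(\omega_uM_u/y_u)^{y_u}\le\sum_u\omega_uM_u\le1,$$

which is (8).

For equality, let $t_u$ be the partial sums of $y$ as above, and set

$$\kappa_u:=\frac{y_u}{e^{\Delta t_u}-e^{\Delta t_{u-1}}}\quad(1\le u\le k),\qquad\kappa_{k+1}:=e^{-\Delta}\kappa_1.$$

The numbers $1/\kappa_u$ are slopes of $t\mapsto e^{\Delta t}$ over consecutive intervals, so $\kappa_1>\dots>\kappa_{k+1}$. Define

$$f_u(j):=(\kappa_j-\kappa_{j+1})\,e^{\Delta\mathbf 1\{u\le j\}},\qquad1\le j\le k.$$

These vectors are positive and have pairwise distances at most $\Delta$. Telescoping and summation by parts give

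$$\sum_jf_u(j)=(e^\Delta-1)\kappa_u=\frac{y_u}{\omega_u}\,e^{\frac\Delta2(1-t_{u-1}-t_u)},\qquad \sum_j\prod_uf_u(j)^{y_u}=\sum_j(\kappa_j-\kappa_{j+1})e^{\Delta t_j}=1.$$

Since $\sum_uy_u(t_{u-1}+t_u)=\sum_u(t_u^2-t_{u-1}^2)=1$, equality holds in (8). ∎

To maximize the constant over $y$, introduce

$$\psi(t):=\log\int_{-1/2}^{1/2}e^{tz}\,dz=\log\frac{\sinh(t/2)}{t/2}.$$

On $[0,\infty)$ this function is nonnegative, increasing and convex, and $\psi(t)\le\min\{t^2/24,t/2\}$. In particular $t\psi(t)$ is convex. By Jensen's inequality, for $k\le m$ the logarithm of the constant in (8) satisfies

$$\psi(\Delta)-\sum_uy_u\psi(y_u\Delta)\le\psi(\Delta)-\psi(\Delta/k)\le\psi(\Delta)-\psi(\Delta/m)=R_m(\Delta).\tag{9}$$

### B. The sharp bound

We return to the model of Section II.

**Theorem 4.2.** Under the standing assumption, (1) holds for every $i\in S$. Moreover:

(i) Let $(\beta,V,y)$ be feasible for (LP). For each $i$, let $v(i)$ minimize $\sum_jA_u(i,j)e^{V_j}$ over the actions $u$ with $y_i(u)>0$. Then $\lambda_i^v\le\beta_i+R_m(\Delta)$ for all $i$.

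(ii) For any prescribed $d\ge2$, $|\mathcal U|\ge2$ and $\Delta>0$, there is a model with $d$ states and positive transition probabilities in which $\lambda_i^*-\Phi_i^*=R_m(\Delta)$ for all $i$.

*Proof.* Fix $i$ and put $f_u(j):=A_u(i,j)e^{V_j}$ for $j\in S_i$. The factors $e^{c(i,u)}$ and $e^{V_j}$ cancel in $d_H$, so the pairwise distances of these vectors are at most $\Delta$.

We first reduce the number of actions in use. Let $P\subset\mathbb R^{S_i}$ be the convex hull of the vectors $\log f_u$ with $y_i(u)>0$. Move from $\sum_uy_i(u)\log f_u$ in the direction $-\mathbf 1$ as far as $P$ allows. The endpoint is not interior to $P$ in $\mathbb R^{S_i}$, so it lies in a face of dimension at most $d-1$. By Carathéodory's theorem there is a probability vector $y'$, carried by at most $m$ of these actions, such that

$$\prod_uf_u(j)^{y'(u)}\le G_y(i,j)e^{V_j}\qquad\forall\,j\in S_i.$$

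Now (8), (9) and (3) give

$$\sum_jA_v(i,j)e^{V_j}\le\prod_u\Bigl(\sum_jf_u(j)\Bigr)^{y'(u)}\le e^{R_m(\Delta)}\sum_jG_y(i,j)e^{V_j}\le e^{R_m(\Delta)+\beta_i+V_i}.$$

If $\Delta=0$, the $f_u$ are proportional and the middle inequality is immediate.

Thus $(\beta+R_m(\Delta)\mathbf 1,V,v)$ is feasible, and Lemma 2.1(c) gives (i). Letting $\beta$ decrease to $\Phi^*$ proves (1). Part (ii) is established by the following example. ∎

**Example 4.1.** Let $S=\mathcal U=\{0,\dots,m-1\}$ and $c=0$. Write $[a]\in\{0,\dots,m-1\}$ for the residue of $a$ modulo $m$, and set

$$p(j\,|\,i,u):=\frac{e^{\Delta[j-u]/m}}{Z},\qquad Z:=\sum_{l=0}^{m-1}e^{\Delta l/m}=m\,e^{\frac{\Delta(m-1)}{2m}+R_m(\Delta)}.$$

For $u\ne w$, the difference $[j-u]-[j-w]$ takes exactly two values, and they differ by $m$. So any two actions are at distance $\Delta$.

Clearly $\lambda_i^*=0$. For uniform $y$, every entry of $G_y$ equals $e^{-R_m(\Delta)}/m$. Hence $\Phi_i^*\le-R_m(\Delta)$, with equality by (1).

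To obtain more actions, duplicate one. To obtain more states, split one into copies that share its incoming probability equally. Neither operation changes $\Delta$ or the row sums of $G_y$.

By Theorem 4.2(i), rounding an optimal solution of (LP) loses at most $R_m(\Delta)$. No rule that uses only the actions selected by the program has a better guarantee.

**Example 4.2.** Add to Example 4.1 an action $*$ with the uniform transition law and cost $-R_m(\Delta)+\varepsilon$, where $0<\varepsilon<R_m(\Delta)$. The parameters $m$ and $\Delta$ are unchanged. Always playing $*$ is optimal, so $\lambda_i^*=-R_m(\Delta)+\varepsilon$.

Against the uniform kernel $q$, each old action has payoff $-R_m(\Delta)$, whereas $*$ has payoff $-R_m(\Delta)+\varepsilon$. Thus $\Phi_i^*$ is still $-R_m(\Delta)$, and every optimal solution of (LP) gives $*$ probability zero at every state. Any control restricted to the remaining actions has cost zero, and so loses $R_m(\Delta)-\varepsilon$.

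### C. Other single controller games

One might hope to remove the error by changing the penalty or enlarging the state space. Fix $p$, and consider costs $c\in\mathbb R^S$ that depend only on the state.

**Definition 4.1.** A *single controller scheme* is a family of zero-sum games indexed by $c$, with finite lower value of the form

$$F(c)=\sup_a\inf_{a'}\bigl[\langle\pi(a),c\rangle+r(a,a')\bigr].$$

The strategy sets and the maps $\pi$ and $r$ are arbitrary, but do not depend on $c$.

This form arises when the players use stationary strategies, the maximizer alone determines the state frequencies, and $c$ is added to the running payoff. The game of Definition 2.1 is an instance.

**Theorem 4.3.** Let $p$ be the $m$-state kernel of Example 4.1, and let $\lambda^*(c)$ be its optimal cost. Suppose that a single controller scheme satisfies

$$-\varepsilon_1\le F(c)-\lambda^*(c)\le\varepsilon_2\qquad\forall\,c\in\mathbb R^S.$$

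Then $\varepsilon_1+\varepsilon_2\ge R_m(\Delta)$.

*Proof.* The function $F$ is a supremum of affine functions, hence convex. Define

$$c^u(j):=\frac{\Delta(m-1)}{2m}-\frac{\Delta[j-u]}m.$$

These $m$ costs have average zero. Under the constant action $u$, the successive states are independent, so

$$\lambda^*(c^u)\le\log\sum_jp(j\,|\,i,u)e^{c^u(j)}=-R_m(\Delta).$$

Since $\lambda^*(0)=0$, we obtain $-\varepsilon_1\le F(0)\le\frac1m\sum_uF(c^u)\le-R_m(\Delta)+\varepsilon_2$. ∎

By (1), the game of [3] attains this bound, with $\varepsilon_2=0$.

**Remark 4.1.** Grouping time steps reduces the error, because $c$ then no longer enters additively. Suppose all transition probabilities are positive. Let $\bar\Delta$ be the $d_H$-diameter of all the laws $p(\cdot\,|\,i,u)$, over all $i$ and $u$. Form a model whose actions are sequences $(v_1,\dots,v_N)$, with weights $A_{v_1}\cdots A_{v_N}$, and let $\Phi^{[N]}$ be the value of its game.

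The eigenvector in the proof of Lemma 2.1(a) shows that this model has optimal cost $N\lambda^*$. Its rows are positive combinations of the original laws. They have diameter at most $\bar\Delta$, since the condition $f(j)g(l)\le e^{\bar\Delta}f(l)g(j)$ is bilinear. Hence

$$0\le\lambda^*-\Phi^{[N]}/N\le R_{|S|}(\bar\Delta)/N.$$

In Example 4.1 the constant sequences reproduce the original actions, so the upper bound is attained for every $N$.

### D. The finite linear programs

In [3], (LP) is approximated by the programs $(\mathrm{LP}_n)$, in which the entries of $q$ are multiples of $2^{-n}$. Let $\beta^n$ be the componentwise infimum of the feasible $\beta$ in $(\mathrm{LP}_n)$. The additional error is governed by the quantization of a probability vector in divergence, a problem studied in [5].

**Theorem 4.4.** For all $i$ and $n$, we have $0\le\Phi_i^*-\beta_i^n\le d/(e\,2^n)$. For every $d$ and $n$, there is an uncontrolled model in which this difference is at least $\log\bigl(1+(d-1)/(e\,2^n)\bigr)$.

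*Proof.* Put $M:=2^n$ and $L(z,t):=z\log(z/t)-z+t$. For each $t>0$, some integer $z\ge0$ has $L(z,t)\le1/e$. Indeed, take $z=0$ if $t\le1/e$, and $z=1$ if $1/e<t<1$. If $t\ge1$, take $z=\lfloor t\rfloor$, for which $L(z,t)\le1-z\log(1+1/z)\le1-\log2$. By homogeneity, the minimum of $L(\cdot,t)$ over the nonnegative multiples of $1/M$ is at most $1/(eM)$.

As $t$ grows, the minimizer increases from $0$ to $\infty$ in single steps, and both neighbors are minimizers at each jump. So for a positive probability vector $r$ on at most $d$ points, we can choose $\tau>0$ and minimizers $q_j$ of $L(\cdot,\tau r_j)$ with $\sum_jq_j=1$. Then

$$D(q\,\|\,r)=\sum_jL(q_j,\tau r_j)-(\tau-1-\log\tau)\le\frac d{eM}.$$

Apply this with $r_j$ proportional to $G_y(i,j)e^{V_j}$, and note that the grid contains the point masses. By (2) and (3), adding $d/(eM)$ to each component of $\beta$ turns a feasible point of $(\mathrm{LP}_n)$ into one of (LP). Every feasible point of (LP) is feasible for $(\mathrm{LP}_n)$. This proves the first assertion.

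For the second, take $d$ states, $c=0$, and all rows equal to the probability vector $r$ proportional to $(1,\eta,\dots,\eta)$, where $\eta:=1/(eM)$. Then $\Phi^*=0$. Every grid point satisfies $q_1\log q_1\ge q_1-1$, and $q_j\log(q_j/\eta)\ge q_j$ for $j>1$. Thus $D(q\,\|\,r)\ge\log(1+(d-1)\eta)$. It follows that $V=0$ and $\beta_i=-\log(1+(d-1)\eta)$ are feasible for $(\mathrm{LP}_n)$. ∎

## V. Twisted kernels and exactness

In this section $(S,E)$ is strongly connected, so $\lambda^*$, $\Phi^*$ and $\mathcal M:=\mathcal M_i$ do not depend on $i$. The proof of Lemma 2.1(a) provides a solution $V$ of the dynamic programming equation

$$e^{\lambda^*+V_i}=\min_u\sum_jA_u(i,j)e^{V_j}.\tag{10}$$

Define the twisted kernel and the excess cost of an action by

$$p^V(j\,|\,i,u):=\frac{p(j\,|\,i,u)e^{V_j}}{\sum_lp(l\,|\,i,u)e^{V_l}},\qquad \alpha(i,u):=\log\sum_jA_u(i,j)e^{V_j}-V_i-\lambda^*\ge0.$$

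By (5), the exponent in Remark 3.1 is

$$\mathcal E(p):=\min_{\mu\in\mathcal M}\sum_i\pi_i\max_uD\bigl(q_i\,\|\,p(\cdot\,|\,i,u)\bigr).$$

**Theorem 5.1.** Suppose $(S,E)$ is strongly connected, and let $v$ attain the minima in (10).

(i) The equality $\Phi^*=\lambda^*$ holds if and only if

$$\alpha(i,u)\ge D\bigl(p^V(\cdot\,|\,i,v(i))\,\big\|\,p^V(\cdot\,|\,i,u)\bigr)\qquad\forall\,i,u.\tag{11}$$

(ii) For a fixed kernel $p$, the supremum of $\lambda^*-\Phi^*$ over all running costs equals $\sup_{W\in\mathbb R^S}\mathcal E(p^W)$.

(iii) The program is exact for every running cost if and only if $p(\cdot\,|\,i,u)$ does not depend on $u$ for any $i$.

*Proof.* We have $A_u(i,j)=e^{\lambda^*+\alpha(i,u)+V_i-V_j}p^V(j\,|\,i,u)$. The term $V_i-V_j$ has mean zero under every $\mu\in\mathcal M$. Thus (5) becomes

$$\lambda^*-\Phi^*=\min_{\mu\in\mathcal M}\sum_i\pi_i\max_u\Bigl[D\bigl(q_i\,\|\,p^V(\cdot\,|\,i,u)\bigr)-\alpha(i,u)\Bigr].\tag{12}$$

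The $i$th maximum is at least $D(q_i\,\|\,p^V(\cdot\,|\,i,v(i)))\ge0$. If the sum vanishes, then $q_i=p^V(\cdot\,|\,i,v(i))$ on the support of $\pi$. That support is then closed under transitions, so it is all of $S$. Every maximum must therefore vanish, which is (11). Conversely, under (11) this choice of $q$ makes the sum zero. This proves (i).

Since $\alpha\ge0$, equation (12) gives $\lambda^*-\Phi^*\le\mathcal E(p^V)$. Given $W$, take $c(i,u):=W_i-\log\sum_jp(j\,|\,i,u)e^{W_j}$. Then $\lambda^*=0$, the vector $W$ solves (10), and $\alpha=0$. The error is therefore $\mathcal E(p^W)$, which proves (ii).

If $p$ does not depend on the action, (11) always holds. Conversely, for $c=0$ we have $V=0$ and $\alpha=0$, so (11) forces the transition laws at each state to coincide. ∎

Both $\lambda^*$ and $\Phi^*$ are continuous in $c$. By (11), the program is therefore inexact in a neighborhood of any cost for which two actions with different transition laws attain the same minimum in (10).

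**Remark 5.1.** The projective metric cannot be replaced by total variation or divergence. Suppose $p$ is positive and independent of the current state. Choose two actions and two successors that realize $\Delta$, and let $W$ tend to $-\infty$ off these successors. With suitable values of $W$ on them, the two twisted laws tend to $(\theta,1-\theta)$ and $(1-\theta,\theta)$, where $\theta/(1-\theta)=e^{\Delta/2}$.

Mixing the two actions equally in (5) and applying Theorem 5.1(ii) gives

$$\sup_c\,(\lambda^*-\Phi^*)\ge\log\cosh(\Delta/4).$$

For the laws $(1-\varepsilon,\varepsilon)$ and $(1-\varepsilon^2,\varepsilon^2)$, this bound diverges as $\varepsilon\to0$. Their total variation distance and both of their divergences tend to zero.

## VI. Comments on the equivalence asserted in [3]

The smallest instance of Example 4.1 can be checked by hand.

**Example 6.1.** Let $S=\mathcal U=\{1,2\}$ and $c=0$. Let action $u$ lead to state $u$ with probability $\theta\in(1/2,1)$, from either state. Every control has cost zero. However, by (3), the point

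$$y_i=(1/2,1/2),\qquad V=0,\qquad\beta_i=\log\bigl(2\sqrt{\theta(1-\theta)}\bigr)<0$$

is feasible for (LP). The error is unbounded as $\theta\to1$, where the standing assumption fails.

The identification of the two values in [3] rests on the assertion that the minimizer has a pure optimal policy, made in Lemma 3.1(b), (d) and Theorem 3.1(ii) there. A best response to a fixed $q$ can indeed be taken pure. The optimal strategies supplied by [15], however, are in general randomized. Since $\sup_q\Phi_i(q,v)=\lambda_i^v$, a pure optimal policy from $i$ exists exactly when $\Phi_i^*=\lambda_i^*$. For irreducible chains this is condition (11).

Under our standing assumption, the equivalence between (LP) and the game remains valid, as Lemma 2.1 shows.

## VII. Future directions

It would be useful to characterize the kernels with action-dependent supports for which the error stays bounded over all costs. Another question is whether $\sup_W\mathcal E(p^W)$ can be computed efficiently. Finally, our rounding uses a single vector $V$. Problems with risk-sensitive constraints involve one such vector for each constraint, and we do not know the sharp error for them.
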